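\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\HH}{\mathrm{H}}

\begin{document}

\title{The Value of a Known Boundary for Variable-Length Strands
on the Binary Deletion Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When data are stored as separate strands, the receiver sees the strand boundaries, and these
raise the capacity of the binary deletion channel. For strands of one fixed length \(N\), the
Fertonani--Duman bounds place the gain between \(0\) and about \(\frac12\log N\) bits per strand.
We ask what a boundary is worth when the transmitter may also choose the length \(L\) of each
strand. For every deletion probability \(0<d<1\) and every length law with finite mean \(N\), we
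show that a strand can carry at least \(NC(d)+\HH(L)+\log(1-d)-\kappa(d)\) bits. Here \(C(d)\) is the
capacity of the unsegmented channel, and \(\kappa(d)\) is bounded by an absolute constant and
vanishes as \(d\to0\). A converse matches this bound when the lengths may vary enough. For
fixed \(d\), a boundary is worth \(\log N+O(1)\) bits if only the mean length is prescribed, and
\(\frac12\log N+O(1)\) bits under an additional length tolerance of order \(\sqrt N\). As a
consequence, for \((1-d)N\ge3\), one finite channel with inputs shorter than \(2N\) bits encloses
\(C(d)\) in an interval of width \(O(1/N)\), uniformly in \(d\). The main tool is an alignment
theorem. For a capacity-achieving block input of any length, the input, the output, and the
output position of a random cut determine its input position up to \(\log\frac1{1-d}+\kappa(d)\)
bits. The gain for strands of exactly equal length is not determined here.
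\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{DNA} archive is read one molecule at a time, and a framed link delivers one
packet at a time. Symbols may be lost inside such a strand, but its two ends remain visible.
Neither medium forces all strands to have the same length. On a noiseless medium, a random
length \(L\) is a second message, which adds \(\HH(L)\) bits to the \(\E L\) bits of content.
Deletions appear to destroy much of this message, since the length of the output locates \(L\)
only to within about \(\sqrt L\).

We study this question for the binary deletion channel (BDC), which removes each bit
independently with probability \(d\) and closes the gaps. Let \(C_N(d)\) be the largest mutual
information between an input of length \(N\) and its output. The capacity of the unsegmented
channel is \(C(d)=\lim_NC_N(d)/N\)~\cite{Dob}. Its value is unknown, although it has been
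approximated to within \(0.01\) bits for all \(d\)~\cite{Pap}. Fertonani and Duman~\cite{FD} proved
that
\begin{equation}\label{eq:FD}
0\le C_N(d)-NC(d)\le\HH\bigl(\mathrm{Bin}(N,1-d)\bigr),
\end{equation}
where the right side grows as \(\frac12\log N\). A logarithmic gap also appears in the recent
block comparison of~\cite[Lemma~A.11]{Pap}.

Khodaiemehr and Feng~\cite{KF} treat \(C_N(d)\) as the operational limit of strand-based
systems, and they read the difference in~\eqref{eq:FD} as the value of known boundaries. Their
simulations show a gain of \(0.026\) bits per symbol at \(N=100\) and \(d=0.1\). They also ask for
conversions from block rates to \(C(d)\) that avoid the full length penalty. We keep their model
but let the length vary. For a law \(P\) on \(\{1,2,\ldots\}\) with finite mean \(N\), define
\begin{equation}\label{eq:CP}
C_P(d)=\sup\bigl\{\I(X;Y):\ L=|X|\text{ has law }P\bigr\}
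\end{equation}
in bits per strand. The receiver sees the output \(Y\) of each strand and is not told \(L\).

The argument behind~\eqref{eq:FD} gives
\begin{equation}\label{eq:old}
\I(L;|Y|)\le C_P(d)-NC(d)\le\HH(|Y|),
\end{equation}
which again leaves a gap of about \(\frac12\log N\) for lengths of order \(N\). Our main result
is the lower bound
\begin{equation}\label{eq:new}
C_P(d)-NC(d)\ge\HH(L)+\log(1-d)-\kappa(d),
\end{equation}
valid for all \(P\) and all \(0<d<1\). Here \(\kappa(d)=c_0\,d\log^2(2/d)\) for an absolute constant
\(c_0\). Thus the whole entropy of the length is delivered, up to a loss that does not depend on
\(P\). This closes the gap in~\eqref{eq:old} to a constant for geometric lengths and for
uniform lengths on a sufficiently wide window.

The reason is that the content of a strand serves as a ruler. A receiver that knows the
content can align it with the output and see where the strand was cut. To preserve the rate
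\(C(d)\), this must be done for a capacity-achieving input, whose law is not known. Alignment
has been studied for i.i.d.\ strings in trace reconstruction~\cite{HPPZ}. Jeong and
Pernice~\cite{JP} analyze the embeddings of a trace in a uniform string as a directed polymer.
For polymers in an i.i.d.\ environment, a gap between the quenched and annealed free energies
forces localization~\cite{CSY,BC}. We prove a statement of the same kind with no independence
or mixing assumption on the input. If many distant alignments were plausible, a small random
part of the input would explain most of the output, and the rate would fall below capacity.
Revealing a sparse random part of a signal is a device borrowed from Bayesian
inference~\cite{Mon}. The idea that the framing of packets carries information in addition to
their content is familiar from timing channels~\cite{AV}.

\begin{table}[t]
\caption{Summary of contributions (\(0<d<1\), \(\alpha=1-d\)).}
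\label{tab:contrib}
\centering\scriptsize
\begin{tabular}{@{}p{0.17\columnwidth}p{0.59\columnwidth}p{0.12\columnwidth}@{}}
\toprule
Topic & Result & Where\\
\midrule
Alignment & For a block input of rate at least \(C(d)\), a random cut is located up to
\(\log(1/\alpha)+\kappa(d)\) bits & Thm.~\ref{thm:align}\\
Any length law & Lower bound~\eqref{eq:new}, for every law of finite mean & Thm.~\ref{thm:main}\\
Value of a boundary & \(\log(\alpha N)+O(1)\) for mean length \(N\ge2/\alpha\);
\(\log(\alpha\Delta)+O(1)\) for a tolerance \(\Delta<N\) with
\(\alpha\Delta\ge\max\{1,\sqrt{Nd\alpha}\}\) & Cor.~\ref{cor:value}\\
Bounds on \(C(d)\) & A finite-block enclosure of width \(O(1/N)\), for \(N\ge3/\alpha\) &
Cor.~\ref{cor:encl}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:contrib} lists the results. Section~\ref{sec:model} fixes notation and
proves~\eqref{eq:old}. Section~\ref{sec:align} proves the alignment theorem, and
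Section~\ref{sec:value} deduces~\eqref{eq:new} from it. Section~\ref{sec:unseg} returns to
\(C(d)\). Limitations are discussed in Section~\ref{sec:disc}, and Section~\ref{sec:concl}
concludes.

\section{The Block Channel with Variable Lengths}
\label{sec:model}

Throughout, \(0<d<1\), logarithms are binary, and \(h\) is the binary entropy function. From here
on, the constants in \(O(\cdot)\) are absolute, and \(O_d(\cdot)\) allows dependence on \(d\).
Table~\ref{tab:not} lists the other symbols.

\begin{table}[t]
\caption{Main notation.}
\label{tab:not}
\centering\scriptsize
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
\(\alpha\), \(C\), \(C_n\), \(C_P\) & \(1-d\), \(C(d)\), \(C_n(d)\), \(C_P(d)\)\\
\(W_x\) & Law of the output (trace) of a finite string \(x\)\\
\(p_n^\star\), \(q_n^\star\) & An input law attaining \(C_n\); its output law\\
\(S_j\) & Input position of the \(j\)th survivor, with \(S_0=0\)\\
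\(T_i\) & Number of survivors among the first \(i\) positions\\
\(V_{x,s}\) & Law of the first \(B\) survivors of \(x\) after position \(s\)\\
\(g(\mu)\) & \((\mu+1)\log(\mu+1)-\mu\log\mu\)\\
\bottomrule
\end{tabular}
\end{table}

Besides~\eqref{eq:FD}, we use the following known facts.
\begin{enumerate}
\item[(F1)] \(\alpha/9\le C\le\alpha\)~\cite{MD}, and \(C\ge1-h(d)\) for \(d\le\frac12\)~\cite{DG}.
\item[(F2)] \(D(W_x\Vert q_n^\star)\le C_n\) for all \(x\in\{0,1\}^n\)~\cite[Thm.~4.5.1]{Gal}.
\item[(F3)] A nonnegative integer variable of mean at most \(\mu\) has entropy at most
\(g(\mu)\), and the geometric law of mean \(\mu\) attains this value. We have
\(\log(e\mu)\le g(\mu)\le\log(e(\mu+1))\). An integer variable of variance \(v\) has entropy at most
\(\frac12\log(2\pi e(v+\frac1{12}))\)~\cite{CT}.
\item[(F4)] If \(U\ge0\) and \(\E U\le1\), then \(\E(\log U)^+\le\E\log(1+U)\le1\).
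\end{enumerate}
On an infinite input, the gaps \(S_{j+1}-S_j\) are i.i.d.\ geometric, with mean \(1/\alpha\) and
variance at most \(1/\alpha^2\).

The next proposition adapts the argument of~\cite{FD} to random lengths.

\begin{proposition}[Elementary bounds]\label{prop:old}
The bounds~\eqref{eq:old} hold for every length law \(P\) with finite mean \(N\).
\end{proposition}

\begin{IEEEproof}
Given \(L\), draw \(X\) from \(p_L^\star\). Then
\(\I(X;Y)=\I(L;Y)+\E C_L\ge\I(L;|Y|)+NC\).

For the upper bound, take \(K\) independent copies of any admissible pair \((X,Y)\). Let \(X'\) and
\(Y'\) be the concatenated inputs and outputs, and put \(n=|X'|\). The separate outputs are
determined by \(Y'\) and their \(K\) lengths. Hence, by~\eqref{eq:FD} and (F3),
\begin{align*}
K\I(X;Y)-K\HH(|Y|)&\le\I(X';Y')\le\HH(n)+\E C_n\\
&\le g(KN)+KNC+\log(KN+1).
\end{align*}
Divide by \(K\) and let \(K\to\infty\).
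\end{IEEEproof}

\section{Aligning an Optimal Input with Its Output}
\label{sec:align}

This section shows that an input of rate at least \(C\) can be aligned with its trace. We first
give two ways to describe a block of \(B\) output bits. One uses no knowledge of the input, and
the other uses a coarse sketch of it. Comparing them yields short lists for the positions
\(S_j\), and the lists yield an entropy bound.

\subsection{Describing an output block without the input}

For an infinite string \(x\) and \(s\ge0\), let \(V_{x,s}\) be the law on \(\{0,1\}^B\) of the first \(B\)
survivors after position \(s\). Put \(\gamma=BC/\alpha\), so that \(B/9\le\gamma\le B\).

\begin{lemma}[Reference law]\label{lem:ref}
For every \(B\ge1\) there is a positive law \(q\) on \(\{0,1\}^B\) such that, for all \(x\) and \(s\),
and for \(Z\sim V_{x,s}\),
\[
\E\Bigl(\log\frac{V_{x,s}(Z)}{q(Z)}-\gamma\Bigr)^{+}=O(B^{3/4}).
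\]
\end{lemma}

\begin{IEEEproof}
We may take \(s=0\). Let \(\ell=\lceil\sqrt B/\alpha\rceil\), so that \(\sqrt B\le\alpha\ell\le2\sqrt B\). On
finite binary strings, define the probability law
\[
\tilde q(y)=\tfrac12q_\ell^\star(y)+2^{-2|y|-2}.
\]
Let \(q\) be the law of the first \(B\) bits of a concatenation of i.i.d.\ strings drawn from
\(\tilde q\).

Cut \(x\) into pieces \(x_1,x_2,\ldots\) of length \(\ell\), with traces \(y_1,y_2,\ldots\), and put
\(\xi_i=\log(W_{x_i}(y_i)/\tilde q(y_i))\). These variables are independent. By (F2),
\eqref{eq:FD}, and (F3),
\[
\E\xi_i\le C_\ell+1\le C\ell+O(\log(2B)).
\]
We also have \(\xi_i\le2|y_i|+2\), and \(\Pr(\xi_i\le-u)\le2^{-u}\) because \(\E2^{-\xi_i}\le1\).
Hence \(\E\xi_i^2=O(B)\).

The stopping time \(\tau=\lceil S_B/\ell\rceil\) is the first \(i\) with \(|y_1\cdots y_i|\ge B\), and
\(\E\tau\le2\sqrt B\). The block \(Z\) is a function of the stopped sequence \((y_1,\ldots,y_\tau)\).
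Multiplying the probability of this sequence by \(2^{-\sum_{i\le\tau}\xi_i}\) gives its probability
under i.i.d.\ sampling from \(\tilde q\), where \(Z\) has law \(q\). Therefore
\[
\E\Bigl[\frac{V_{x,0}(Z)}{q(Z)}\,2^{-\sum_{i\le\tau}\xi_i}\Bigr]\le1 .
\]
By (F4), it remains to bound the mean positive part of \(\sum_{i\le\tau}\xi_i-\gamma\). Since
\(\ell\tau\le S_B+\ell\), this quantity is at most
\[
C\Bigl(S_B-\frac B\alpha\Bigr)+C\ell+O(\tau\log(2B))+\sum_{i\le\tau}(\xi_i-\E\xi_i).
\]
As \(C\le\alpha\), the first three terms have mean absolute value \(O(\sqrt B\log(2B))\). The last term
is a stopped martingale with second moment \(O(B\,\E\tau)=O(B^{3/2})\).
\end{IEEEproof}

\subsection{Describing an output block from a sketch}

Fix an integer \(t\ge10\) and set
\begin{equation}\label{eq:par}
B=t^4,\qquad A=2Bt,\qquad w=\lceil1/(\alpha t)\rceil .
\end{equation}
Then \(\alpha(w-1)\le1/t\le\alpha w\) and \(w\le2/\alpha\). Position \(s\ge0\) belongs to \emph{bin}
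\(\lceil s/w\rceil\). For \(i\ge1\), the \emph{sketch} \(\theta_i\) of \(x\) is the fraction of ones in bin
\(i\), rounded down to a multiple of \(1/t\). Using sketches in place of input bits keeps our
constants bounded as \(d\to1\).

\begin{lemma}[Sketch law]\label{lem:sketch}
One can assign a positive law \(\widehat V_\theta\) on \(\{0,1\}^B\) to each vector \(\theta\) of \(A\) sketch
values so that the following holds. For any \(x\) and \(s\), let \(i=\lceil s/w\rceil\),
\(\theta=(\theta_{i+1},\ldots,\theta_{i+A})\), and \(Z\sim V_{x,s}\). Then
\[
\E\Bigl(\log\frac{V_{x,s}(Z)}{\widehat V_\theta(Z)}\Bigr)^+\le2Bh(5/t)+1 .
\]
\end{lemma}

\begin{IEEEproof}
Fill \(A\) consecutive bins with independent bits whose means are the entries of \(\theta\), and
append infinitely many zeros. Let \(\widehat Z\) be the first \(B\) survivors of this string. Define
\(\widehat V_\theta\) as the law obtained by flipping each bit of \(\widehat Z\) independently with probability
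\(\delta=5/t\le\frac12\).

We couple \(Z\) and \(\widehat Z\) by giving the bins \(i+1,i+2,\ldots\) of \(x\) the same survivor counts as
the artificial bins. Given the counts, different bins are independent, and a lone survivor is
uniform in its bin. We can therefore couple each lone survivor in the \(A\) bins with its
artificial counterpart so that they differ with probability at most \(1/t\). A given coordinate
of \(Z\) and \(\widehat Z\) can otherwise differ only in three cases.
\begin{itemize}
\item A position in \((s,iw]\) survives. This has probability at most \(\alpha(w-1)\le1/t\).
\item The \(A\) bins contain fewer than \(B\) survivors. Since \(Aw\ge2B/\alpha\), Chebyshev's
inequality bounds this probability by \(1/B\le1/t\).
\item The survivor in question shares its bin. One of its two adjacent gaps is then at most
\(w-1\), which has probability at most \(2/t\).
\end{itemize}
So the Hamming distance \(\eta\) between \(Z\) and \(\widehat Z\) has mean at most \(\delta B\), and
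\(\HH(\widehat Z)\le\HH(Z)+Bh(\delta)\). If \(\hat p\) is the law of \(\widehat Z\), then
\(\widehat V_\theta(Z)\ge\hat p(\widehat Z)\delta^\eta(1-\delta)^{B-\eta}\). This gives
\(\E[-\log\widehat V_\theta(Z)]\le\HH(\widehat Z)+Bh(\delta)\). Hence
\(D(V_{x,s}\Vert\widehat V_\theta)\le2Bh(\delta)\). By (F4), the negative part of the log-ratio has mean at
most one.
\end{IEEEproof}

\subsection{Short lists for the alignment}

\begin{proposition}[Lists]\label{prop:list}
Let \(X\) be an input of length \(n\) with \(\I(X;Y)\ge nC\), and let \(t\ge10\) be an integer. There are
sets \(\mathcal L_j\), \(j\ge0\), determined by \((X,Y)\), such that
\begin{equation}\label{eq:list}
\E\,\#\{0\le j\le|Y|:S_j\notin\mathcal L_j\}=O\Bigl(\alpha n\frac{\log t}t\Bigr).
\end{equation}
Each \(\mathcal L_j\) is a union of at most \(2t^3\) integer intervals and has at most \(8t^8/\alpha\)
elements.
\end{proposition}

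\begin{IEEEproof}
Write \(\nu=\alpha n\) and \(\varepsilon=(\log t)/t\). If \(\nu\le t^8\), take \(\mathcal L_j=\{0,\ldots,n\}\).
Assume now that \(\nu>t^8\). Use the parameters~\eqref{eq:par}, together with
\[
k=t^3,\qquad\rho=t^{-2},\qquad m=\lceil\nu/B\rceil .
\]
Then \(B\le\sqrt\nu\) and \(\nu\le mB\le\nu+B\).

Pad \(X\) with infinitely many zeros and continue the deletion pattern independently. The padded
trace is \(Y\) followed by zeros, and \(S_j\) is defined for every \(j\). Group the bins into
\emph{cells}, with bin \(i\) in cell \(\lfloor i/A\rfloor\). A cell is an interval of at most
\(Aw\le4t^5/\alpha\) positions. Let \(\mathcal L_j\) be the union of the cells that contain \(S_j\) with
probability at least \(1/(2k)\) given \((X,Y)\). These sets have the stated form and size.

Fix an offset \(j_0\in\{0,\ldots,B-1\}\). For \(1\le b\le m\), put \(j_b=j_0+(b-1)B\), and let \(Z_b\)
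consist of the bits \(j_b+1,\ldots,j_b+B\) of the padded trace.

\emph{Step 1: The blocks carry almost \(m\gamma\) bits.}
To recover \(Y\) from \(Z_1^m\), it suffices to know \(|Y|\), the first \(j_0\) bits, and at most
\((|Y|-\nu)^+\) final bits. Thus \(\HH(Y\mid Z_1^m)\le g(\nu)+B+\sqrt\nu\). Since \(m\gamma\le nC+B\),
the hypothesis gives
\begin{equation}\label{eq:lower}
\I(X;Z_1^m)\ge m\gamma-O(\sqrt\nu)\ge m\gamma-O(\varepsilon\nu).
\end{equation}

\emph{Step 2: Side information of small entropy.}
Given \((X,Y)\), draw \(k-1\) further deletion patterns from the posterior law, independently of
each other and of the true pattern. Call the true pattern \emph{replica} \(1\) and the others
replicas \(2,\ldots,k\). The replicas are i.i.d.\ given \((X,Y)\), and they all produce the same
blocks \(Z_b\). Let \(i_b^r\) be the bin of \(S_{j_b}\) in replica \(r\), and let \(a_b^r\) be its cell.

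Independently of everything else, \emph{mark} each cell independently with probability \(\rho\).
Let \(\mathcal M\) be the set of marked cells. The side information \(R\) consists of all the indices
\(i_b^r\), and of the sketches of all bins that lie in a marked cell or in the cell after one.

For each \(r\), the \(m\) numbers \(i_1^r\) and \(i_b^r-i_{b-1}^r\) are nonnegative integers of mean at
most \(Bt+1\). By (F3), the indices have total entropy \(O(km\log t)=O(\varepsilon\nu)\). Only the first
\(\lceil n/w\rceil\le\nu t+1\) sketches can be nonzero. Each takes at most \(t+1\) values and is
included with probability at most \(2\rho\). Consequently,
\begin{equation}\label{eq:side}
\HH(R\mid\mathcal M)=O(\varepsilon\nu).
\end{equation}

\emph{Step 3: Describing the blocks.}
Let \(\widehat V_b^r\) be the law of Lemma~\ref{lem:sketch} built from the \(A\) bins after bin \(i_b^r\).
If \(a_b^r\) is marked, then \(R\) contains the sketches of these bins. Hence
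\[
Q_b=\frac1{k+1}\Bigl(q+\sum_{r:\,a_b^r\in\mathcal M}\widehat V_b^r\Bigr)
\]
is determined by \((R,\mathcal M)\), and its total mass is at most one. Since \(\mathcal M\) is independent
of \(Z_1^m\),
\[
\HH(Z_1^m)\le\HH(R\mid\mathcal M)+\sum_b\E[-\log Q_b(Z_b)].
\]
Given \(X\) and the true pattern up to position \(S_{j_b}\), the block \(Z_b\) has law
\(V_b:=V_{X,S_{j_b}}\). Conditioning reduces entropy, so
\(\HH(Z_1^m\mid X)\ge\sum_b\E[-\log V_b(Z_b)]\). With~\eqref{eq:side}, this yields
\begin{equation}\label{eq:upper}
\I(X;Z_1^m)\le\sum_b\E\log\frac{V_b(Z_b)}{Q_b(Z_b)}+O(\varepsilon\nu).
\end{equation}

Let \(F_b^r\) be the event that some replica \(r'\), possibly \(r\) itself, satisfies
\(a_b^{r'}\in\mathcal M\) and \(\widehat V_b^{r'}(Z_b)\ge\widehat V_b^r(Z_b)\). We always have
\(Q_b\ge q/(k+1)\). On \(F_b^1\) we also have \(Q_b(Z_b)\ge\widehat V_b^1(Z_b)/(k+1)\). Therefore, with
all laws evaluated at \(Z_b\),
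\begin{multline*}
\log\frac{V_b}{Q_b}\le\gamma\bigl(1-\mathbf 1_{F_b^1}\bigr)+\log(k+1)\\
+\Bigl(\log\frac{V_b}q-\gamma\Bigr)^++\Bigl(\log\frac{V_b}{\widehat V_b^1}\Bigr)^+ .
\end{multline*}
Apply Lemmas~\ref{lem:ref} and~\ref{lem:sketch} conditionally on \((X,S_{j_b})\). Since
\(B^{3/4}=B/t\), the last three terms have mean \(O(\varepsilon B)\). Substituting
in~\eqref{eq:upper} and comparing with~\eqref{eq:lower} gives
\(\gamma\sum_b\Pr(F_b^1)=O(\varepsilon\nu)\). Because \(\gamma\ge B/9\),
\begin{equation}\label{eq:F}
\sum_{b=1}^m\Pr(F_b^1)=O(\varepsilon m).
\end{equation}

\emph{Step 4: Isolated replicas are rare.}
Call a replica \emph{isolated} at \(b\) if no other replica has the same cell at \(b\). Condition
on \(X\) and all the replicas, and sort the isolated ones by decreasing \(\widehat V_b^r(Z_b)\). If \(r\)
is the \(u\)th in this order, then \(F_b^r\) can fail only if \(u\) specified distinct cells are all
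unmarked. The expected number of isolated \(r\) for which \(F_b^r\) fails is thus at most
\(\sum_{u\ge1}(1-\rho)^u\le1/\rho\). The replicas are exchangeable and \(k\rho=t\), so
\[
\Pr(\text{replica \(1\) is isolated at }b)\le\Pr(F_b^1)+1/t .
\]
Now condition on \(X\) and replica \(1\). If \(S_{j_b}\notin\mathcal L_{j_b}\), then each other replica
falls in cell \(a_b^1\) with probability less than \(1/(2k)\). Replica \(1\) is then isolated with
probability at least \(\frac12\). It follows that
\[
\Pr(S_{j_b}\notin\mathcal L_{j_b})\le2\Pr(F_b^1)+2/t .
\]
Sum over \(b\) using~\eqref{eq:F}, and then over the \(B\) offsets. The indices \(j<mB\) contribute
\(O(\varepsilon\nu)\) to~\eqref{eq:list}. The expected number of indices with \(mB\le j\le|Y|\) is at most
\(\sqrt\nu+1=O(\varepsilon\nu)\).
\end{IEEEproof}

\subsection{The entropy of a cut}

\begin{theorem}[Alignment]\label{thm:align}
There is an absolute constant \(c_0\) such that the following holds with
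\(\kappa(d)=c_0\,d\log^2(2/d)\). Let \(X\) be an input of any length \(n\ge1\) with \(\I(X;Y)\ge nC\). Let
\(M\) be uniform on \(\{1,\ldots,n\}\) and independent of the input and the deletions. Then
\[
\HH(M\mid X,Y,T_M)\le\log(1/\alpha)+\kappa(d).
\]
\end{theorem}

\begin{IEEEproof}
If \(\alpha n\le1\), then \(\HH(M)\le\log(1/\alpha)\). Assume that \(\alpha n>1\). For \(i\ge4\), apply
Proposition~\ref{prop:list} with \(t=2^i\). Extend each interval of \(\mathcal L_{T_M}\) to the right by
\(\lceil t/\alpha\rceil\) positions, and call the result \(\mathcal N_i\). This set is determined by
\((X,Y,T_M)\), and \(|\mathcal N_i|\le12\cdot2^{8i}/\alpha\).

At most \(S_{j+1}-S_j\) values of \(M\) give \(T_M=j\). This gap is independent of the event
\(\{j\le|Y|\}=\{S_j\le n\}\), so
\[
\E\sum_{j=0}^{|Y|}(S_{j+1}-S_j)^2\le(\alpha n+1)\frac2{\alpha^2}\le\frac{4n}\alpha .
\]
The Cauchy--Schwarz inequality and~\eqref{eq:list} now give
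\(\Pr(S_{T_M}\notin\mathcal L_{T_M})=O(\sqrt{(\log t)/t})\). The difference \(M-S_{T_M}\) counts the
consecutive deletions ending at \(M\), and its mean is at most \(1/\alpha\). It exceeds \(t/\alpha\) with
probability at most \(1/t\). Hence
\begin{equation}\label{eq:tail}
\Pr(M\notin\mathcal N_i)=O(2^{-i/3}).
\end{equation}
Let \(J\) be the least index with \(M\in\mathcal N_J\). Then
\begin{equation}\label{eq:J}
\HH(M\mid X,Y,T_M)\le\HH(J)+\E\log|\mathcal N_J|.
\end{equation}
By~\eqref{eq:tail}, \(\E J=O(1)\), so the right side is at most \(\log(1/\alpha)+O(1)\). This proves the
theorem for \(d>\frac14\).

For \(d\le\frac14\) we add a list of size one. Let \(\Pi\) be the deletion pattern on the \(n\) input
positions. Let \(\Pi'\) be a second replica, with survivor positions \(S_j'\), and let \(\Gamma\) count the
indices \(1\le j\le|Y|\) with \(S_j\ne S_j'\). For each such \(j\), the bit of \(X\) at
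\(\max\{S_j,S_j'\}\) equals the earlier bit at \(\min\{S_j,S_j'\}\). These maxima are distinct, so
\(\HH(X\mid\Pi,\Pi')\le n-\E\Gamma\). Therefore
\[
nC\le\HH(X)=\HH(X\mid\Pi)\le\HH(\Pi')+n-\E\Gamma .
\]
Since \(\HH(\Pi')=nh(d)\), (F1) gives \(\E\Gamma\le2nh(d)\).

Let \(\hat S_j\) be a most likely value of \(S_j\) given \((X,Y)\). As a guess for \(S_j\), it errs no more
often than \(S_j'\) does. Put \(\mathcal N_0=\{\hat S_{T_M}\}\). If \(M\notin\mathcal N_0\), then either position
\(M\) is deleted, or \(M=S_j\ne\hat S_j\) for some \(j\). Thus
\[
\Pr(M\notin\mathcal N_0)\le d+2h(d)=O(d\log(2/d)).
\]
Now let \(J\) range over \(\{0,4,5,\ldots\}\). Bound \(\Pr(J>i)\) by the last estimate for
\(i\le3\log(1/d)\), and by~\eqref{eq:tail} for larger \(i\). This gives \(\E J=O(d\log^2(2/d))\). A
positive integer variable has entropy at most its mean, so
\[
\HH(J)\le h(\Pr(J>0))+\E J=O(d\log^2(2/d)).
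\]
Finally, \(\log|\mathcal N_J|\le9J\), and~\eqref{eq:J} completes the proof.
\end{IEEEproof}

By~\eqref{eq:FD}, the theorem applies to \(p_n^\star\) for every \(n\). By subadditivity of the block
information, it also applies to the length-\(n\) marginals of any stationary source that
achieves capacity.

\section{The Value of Known Boundaries}
\label{sec:value}

We now cut one long optimal input into strands at random places. Theorem~\ref{thm:align} shows
that the places of the cuts come through the channel almost intact.

\begin{theorem}[Variable-length block capacity]\label{thm:main}
For every \(0<d<1\) and every law \(P\) on \(\{1,2,\ldots\}\) with finite mean \(N\),
\[
\HH(L)+\log\alpha-\kappa(d)\ \le\ C_P-NC\ \le\ \HH(|Y|),
\]
where \(L\sim P\) and, given \(L\), \(|Y|\sim\mathrm{Bin}(L,\alpha)\).
\end{theorem}

\begin{IEEEproof}
The upper bound is part of Proposition~\ref{prop:old}. For the lower bound, draw \(K\ge2\)
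independent lengths \(L_1,\ldots,L_K\) from \(P\), and let \(n\) be their sum. Given the lengths, draw
independently \(X\sim p_n^\star\), a deletion pattern, and \(U\) uniform on \(\{1,\ldots,n\}\). In this
proof, \(Y\) denotes the trace of the long string \(X\). Define cuts \(M_i\in\{1,\ldots,n\}\) by
\[
M_i\equiv U+L_1+\cdots+L_i\pmod n,\qquad0\le i\le K .
\]
Strand \(i\) consists of the \(L_i\) bits of \(X\) that follow position \(M_{i-1}\) cyclically. Let
\(\mathbf Y\) be the list of the \(K\) strand outputs under the chosen deletion pattern. Write
\(\mathbf M=(M_1,\ldots,M_K)\) and \(\mathbf T=(T_{M_1},\ldots,T_{M_K})\). Given \(n\), the vectors \(\mathbf M\)
and \((U,L_1,\ldots,L_K)\) determine each other.

The strands occupy disjoint positions, so they pass through independent uses of the channel.
Each has length law \(P\). Since \(n\) is a function of \(X\),
\[
KC_P\ge\I(X,\mathbf M;\mathbf Y)\ge\I(X,\mathbf M;\mathbf Y\mid n).
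\]
Let \(i^*\) be the index of the strand that contains position \(1\). From \(\mathbf Y\), \(i^*\), and
\(T_{M_{i^*}}\), we can undo the rotation and recover \((Y,\mathbf T)\). Given \(n\), these two extra
numbers have entropy at most \(\log K+\log(KN+1)\). Hence
\begin{equation}\label{eq:rot}
KC_P\ge\I(X,\mathbf M;Y,\mathbf T\mid n)-O(\log(KN)).
\end{equation}
Given \(n\), the cuts are independent of \(X\). The chain rule therefore gives
\begin{multline*}
\I(X,\mathbf M;Y,\mathbf T\mid n)\ge\I(X;Y\mid n)+\HH(\mathbf M\mid n)\\
-\sum_{i=1}^K\HH(M_i\mid X,Y,T_{M_i}).
\end{multline*}
The first term equals \(\E C_n\ge KNC\). The second is at least
\(\HH(L_1,\ldots,L_K\mid n)\ge K\HH(L)-g(KN)\). Given \(n\), each \(M_i\) is uniform and independent of
the input and the deletions. By Theorem~\ref{thm:align}, each summand is at most
\(\log(1/\alpha)+\kappa(d)\). Substitute these bounds in~\eqref{eq:rot}, divide by \(K\), and let
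\(K\to\infty\).
\end{IEEEproof}

Two constraints on the length are natural. Let \(\overline C_N\) be the supremum of \(C_P\) over all laws
of mean \(N\). For integers \(1\le\Delta<N\), let \(C_{N,\Delta}\) be the supremum over the laws of mean \(N\)
supported on \([N-\Delta,N+\Delta]\).

\begin{corollary}[Value of a boundary]\label{cor:value}
(a) For \(N>1\),
\[
\log\bigl(e\alpha(N-1)\bigr)-\kappa(d)\le\overline C_N-NC\le\log\bigl(e(\alpha N+1)\bigr).
\]
(b) If \(\alpha\Delta\ge\max\{1,\sqrt{Nd\alpha}\}\), then
\[
1-\kappa(d)\le C_{N,\Delta}-NC-\log(\alpha\Delta)\le3 .
\]
(c) If \(d\) is fixed and \(\Delta/\sqrt N\) stays between two positive constants, then
\(C_{N,\Delta}-NC-\frac12\log N\) stays bounded.
\end{corollary}

\begin{IEEEproof}
(a) The geometric law on \(\{1,2,\ldots\}\) with mean \(N\) has entropy \(g(N-1)\). Every law of mean
\(N\) gives \(\HH(|Y|)\le g(\alpha N)\). Apply Theorem~\ref{thm:main} and (F3).

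(b) The uniform law on the window has entropy at least \(1+\log\Delta\). For every admissible law,
the variance of \(|Y|\) is at most \(Nd\alpha+(\alpha\Delta)^2\le2(\alpha\Delta)^2\). By (F3),
\[
\HH(|Y|)\le\log(\alpha\Delta)+\tfrac12\log(25\pi e/6)<\log(\alpha\Delta)+3 .
\]

(c) The same two estimates apply, with a variance of order \(N\).
\end{IEEEproof}

In part~(a), the two sides differ by \(\kappa(d)+o(1)\) as \(N\to\infty\). The additive constant
\(\log(e\alpha)\) is therefore exact in the limit of rare deletions. In part~(c), the output length
carries only a bounded amount of information about \(L\), yet the boundary gains the entire
length penalty of~\eqref{eq:FD}, up to a constant.

\section{Relation to the Unsegmented Channel}
\label{sec:unseg}

Because the value of a boundary is known up to a constant, it can be subtracted from a block
capacity in the upper bound on \(C\) as well as in the lower bound.

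\begin{corollary}[Enclosure of width \(O(1/N)\)]\label{cor:encl}
Let \(N\ge3/\alpha\) be an integer, and put \(\Phi_N=C_{N,N-1}-\log(\alpha(N-1))\). Then
\[
\frac{\Phi_N-3}N\ \le\ C\ \le\ \frac{\Phi_N-1+\kappa(d)}N .
\]
\end{corollary}

\begin{IEEEproof}
We have \(\alpha(N-1)\ge\alpha N-1\ge\sqrt{\alpha N}\ge1\), so Corollary~\ref{cor:value}(b) applies with
\(\Delta=N-1\).
\end{IEEEproof}

The number \(C_{N,N-1}\) is the capacity of a finite channel with fewer than \(2^{2N}\) inputs, under
one linear constraint. For fixed \(d\), an enclosure of width \(\epsilon\) thus needs strands of length
\(O_d(1/\epsilon)\), whereas~\eqref{eq:FD} needs a length of order \(\epsilon^{-1}\log(1/\epsilon)\). By (F1), the
relative width of the new enclosure is \(O(1/(\alpha N))\). It is controlled by the mean output length
alone, even as \(d\to1\).

Theorem~\ref{thm:main} also bears on the question about block conversions raised
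in~\cite{KF}. For geometric lengths with \(N\ge2/\alpha\), and for the uniform laws of
Corollary~\ref{cor:value}(b), no conversion valid for all inputs can lower the penalty
\(\HH(|Y|)\) by more than an absolute constant per strand.

\section{Discussion}
\label{sec:disc}

Our bounds match only when the lengths may vary. For a fixed length, \(\HH(L)=0\), and
Theorem~\ref{thm:main} does not improve on~\eqref{eq:FD}. In particular, we have not proved that
\(C_N-NC=\frac12\log N+O_d(1)\). The theorem does identify what could make this fail. Let \(P\) have
finite support, and let \(X\) attain \(C_P\). Then \(C_P\le\I(L;Y)+\E C_L\), and hence
\[
\E[C_L-LC]\ge\HH(L\mid Y)+\log\alpha-\kappa(d).
\]
Take \(P\) uniform on a window of width \(\sqrt N\) around \(N\). The average fixed-length gain over
this window is then at least \(\frac12\log N-\I(L;Y)-O_d(1)\). It can fall far below
\(\frac12\log N\) only if the content of a single output reveals much more about \(L\) than its
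length does. We have not excluded this possibility.

The constant \(c_0\) can be computed from the proofs, but we have not optimized it, and we claim
no new numerical bound on \(C(d)\). The construction starts from \(p_n^\star\) and gives no efficient
code. We have also treated only binary strands with deletions, and the outputs are assumed to
arrive in their original order.

\section{Conclusion}
\label{sec:concl}

On the binary deletion channel with known strand boundaries, the length of a strand can deliver
its full entropy on top of the rate \(C(d)\), with a loss of at most \(\log\frac1{1-d}+\kappa(d)\) bits.
For fixed \(d\), and up to bounded terms, a boundary is therefore worth \(\log N\) bits under a
mean-length constraint and \(\frac12\log N\) bits under a further tolerance of order \(\sqrt N\).
These results rest on the fact that an input whose rate reaches capacity can always be aligned
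with its output, with bounded uncertainty at a typical position.

\end{document}
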